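# Classification with a monotone regression function: minimax risk on finite orders and in the plane, and the limits of skeleton estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification when the regression function is known to be monotone, the first motivating example in Horváth and Lugosi's work on skeleton estimates. For every finite ordered set with one label at each point, we determine the minimax excess error up to universal constants. It is given by a combinatorial quantity that we call the root width. For random design in the plane, we determine the minimax risk up to universal constants for every marginal distribution, and one rule attains it without knowing the marginal. For bounded densities on the square the rate is $n^{-1/2}$, with no logarithmic factor. Finally, we construct a planar marginal for which empirical risk minimization over any skeleton of monotone classifiers, chosen without labels, loses a factor of order $\log n$.

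## 1 Introduction

Let $\mathcal X$ carry a measurable, reflexive and transitive relation $\le$, which we call an order. Ties are allowed, so a sample with repeated points is also an ordered set. On $\mathbb R^2$ we use the coordinatewise order.

Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$, let $\mu$ be the law of $X$, and put $f(x)=\mathbf E\{Y\mid X=x\}$. The error probability $L(g)$ of a classifier $g$ exceeds the Bayes risk $L^*$ by
$$L(g)-L^*=\int |f|\,I_{\{fg<0\}}\,d\mu .$$
We assume that $f$ belongs to the class $\mathcal F$ of measurable nondecreasing functions $\mathcal X\to[-1,1]$. The minimax risk is
$$R_n(\mu)=\inf_{g_n}\sup_{f\in\mathcal F}\big(\mathbf EL(g_n)-L^*\big),$$
where $g_n$ is based on $n$ independent copies of $(X,Y)$, may be randomized, and may depend on $\mu$.

Horváth and Lugosi [8] proposed a general way to use knowledge of this kind. They cover the class using unlabeled data, and then minimize the empirical error over the cover, which they call a skeleton. Their bounds involve covering numbers and a scale-sensitive dimension $D_\gamma$. For the monotone class, $D_\gamma$ is the *width* of the order, the largest size of an antichain, and this is infinite in the plane. For the uniform law on the square, their covering bound gives at best $n^{-1/3}$ when $L^*$ is bounded away from zero.

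We ask how far these bounds can be improved, and whether a skeleton can achieve the improvement. Section 2 determines the minimax risk on every finite ordered set. Section 3 does the same for every distribution in the plane, and shows that skeleton estimates can fall short by a factor $\log n$. The proofs occupy Sections 4–6.

The rate $n^{-1/2}$ on the real line is classical; see [4, 15]. For bounded densities on the square, entropy methods give $n^{-1/2}\log n$; see Kitagawa, Sakaguchi and Tetenov [9]. The best earlier bound we know for the uniform law is $n^{-1/2}(\log n)^{3/4}$. It follows from the matching theorems of Leighton and Shor [11] and Rhee and Talagrand [12]. By Shor's lower bound [14], a uniform deviation bound over all monotone classifiers cannot improve it. For isotonic regression with squared loss, Han, Wang, Chatterjee and Samworth [6] give bounds on general orders in terms of chains and antichains.

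Throughout, $c$ and $C$ denote positive universal constants, and logarithms are natural.

## 2 The root width of an ordered set

A finite family of sets is *separated* if no point of one set is comparable to a point of another.

**Definition 1** *The* root width *of a finite ordered set $P$ is*
$$\Phi(P)=\max\Big\{\sum_i\sqrt{|A_i|}\ :\ A_1,A_2,\ldots\subset P\text{ is a separated family}\Big\}.$$

The root width is monotone under inclusion, and $\sum_i\Phi(A_i)\le\Phi(P)$ for every separated family. Writing $w(P)$ for the width, we have
$$\max\big(w(P),\sqrt{|P|}\big)\le\Phi(P)\le\sqrt{w(P)|P|}.$$

Suppose that independent labels $Y_x$ with means $f(x)$ are observed at all $x\in P$. Define
$$R(P)=\inf_g\ \sup_{f}\ \mathbf E\sum_{x\in P}|f(x)|\,I_{\{f(x)g(x)<0\}},$$
where $g$ ranges over randomized rules and $f$ over nondecreasing functions $P\to[-1,1]$.

**Theorem 1** *For every finite ordered set $P$,*
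$$\Phi(P)/16\le R(P)\le C\,\Phi(P).$$
*The upper bound is attained by a rule whose decision at each $x$ does not use $Y_x$.*

**Example.** A chain of $k^2$ points has root width $k$. So does the $k\times k$ grid: separated sets use disjoint sets of rows and of columns, and the Cauchy–Schwarz inequality applies. Thus the grid is no harder than the chain. A union of $k$ mutually incomparable chains of length $k$ has the same size as the grid and the same $D_\gamma$, but its root width is $k^{3/2}$. Size and dimension therefore leave the risk undetermined by a polynomial factor. □

Chaining treats each dyadic size of $|f|$ separately and adds the results, which costs a logarithm. Our proof works with a posterior distribution instead. The posterior mean of $f_+$ increases along the order, while that of $f_-$ decreases. Regions in which these means have the same ratio but different sizes are therefore separated, and their root widths add up to at most $\Phi(P)$. The rule comes from the minimax theorem, and we make no claim about computing it efficiently.

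## 3 Random design and skeleton estimates

The *hull* of a finite set $A\subset\mathcal X$ is $\{x: a\le x\le a'\text{ for some }a,a'\in A\}$. We call such hulls *cells*. Closed rectangles in the plane are cells, and the hulls of separated sets are separated. Put $\psi(u)=\min(u,\sqrt u)$ and
$$\Psi_n(\mu)=\sup\Big\{\sum_i\psi\big(n\mu(C_i)\big)\ :\ C_1,C_2,\ldots\text{ is a separated family of cells}\Big\}.$$

A set $U$ is an *upper set* if $x\in U$ and $x\le y$ imply $y\in U$. Let $\mathbb S(m)$ be the number of upper sets of the sample $X_1,\ldots,X_m$, that is, the random shatter coefficient of $\mathcal F$.

**Theorem 2** *There is a rule $g_n$, not depending on $\mu$, such that for all $n$, $\mu$ and $f\in\mathcal F$,*
$$\mathbf EL(g_n)-L^*\le \frac Cn\,\mathbf E\Phi(X_1,\ldots,X_n)\le\frac Cn\big(3\Psi_n(\mu)+4\,\mathbf E\log\mathbb S(2n)\big).$$
*For all $n$ and $\mu$ we have $R_n(\mu)\ge\Psi_n(\mu)/(16n)$. Moreover, $\mathbf E\log\mathbb S(2n)\le C\Psi_n(\mu)$ in each of the following cases:*

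*(a) $\mathcal X=\mathbb R^2$ and $\mu$ is arbitrary;*

*(b) $\mathcal X$ is arbitrary and $\mu$ is carried by points of mass at least $1/n$.*

*In these cases $R_n(\mu)$ is within universal constants of $\Psi_n(\mu)/n$, and $g_n$ attains this order.*

Outside (a) and (b) we do not claim that the bounds match.

**Corollary 1** *Let $\mathcal X=\mathbb R^2$, and suppose that $\mu\le\rho\,(\mu_1\times\mu_2)$ for some probability measures $\mu_1,\mu_2$ on the line. Then*
$$\frac1{16\sqrt n}\le R_n(\mu)\le C\sqrt{\frac\rho n}.$$

Indeed, large squares show that $\Psi_n(\mu)\ge\sqrt n$ for every planar $\mu$. Separated cells have disjoint projections on each axis, so $\sum_i\sqrt{\mu(C_i)}\le\sqrt\rho$ by Cauchy–Schwarz. The corollary covers bounded densities on the square and all laws with independent coordinates.

We identify a classifier with the set on which it predicts $1$. By a *skeleton estimate* we mean a rule that minimizes the empirical error on $n$ labeled pairs over a finite family $\mathcal G$ of measurable upper sets. The family may depend on $n$, on $\mu$, and on any amount of independent unlabeled data. This includes the estimate of [8], for any metric and any radius of the cover.

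**Theorem 3** *There is a distribution $\mu$ on $\mathbb R^2$ with $R_n(\mu)\le C/\sqrt n$ for all $n$, such that for all sufficiently large $n$ every skeleton estimate satisfies*
$$\sup_{f\in\mathcal F}\big(\mathbf EL(g_n)-L^*\big)\ge c\,\frac{\log n}{\sqrt n}.$$
*The same lower bound holds for empirical risk minimization over all measurable upper sets. For every planar $\mu$ and $n\ge2$, the worst-case risk of this last rule is at most $CR_n(\mu)\log n$.*

For this distribution, then, no skeleton improves on ordinary empirical risk minimization by more than a constant factor, although another rule improves on it by a factor of order $\log n$.

## 4 Proof of Theorem 1

We begin by showing that a large set of small root width has many comparable pairs. A point counts as comparable to itself.

**Lemma 1** *Every nonempty finite ordered set $P$ has a point comparable to at least $\big(|P|/(1536\,\Phi(P))\big)^2$ points.*

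PROOF. Let $e(B)$ be the number of pairs $(x,y)\in B^2$ with $x\le y$. Choose a nonempty $B\subset P$ maximizing $|B|^3/e(B)$, and put $m=|B|$, $\delta=e(B)/m$. Then
$$e(B')\ge\delta|B'|^3/m^2\qquad\text{for all }B'\subset B. \tag{1}$$
Deleting one point leaves at least $\delta(m-3)$ pairs. Hence each point of $B$ is comparable to at most $3\delta$ points of $B$.

Let $Q\subset B$ with $|Q|\ge m/2$. Let $B'$ consist of those $y\in Q$ for which at most $\delta/64$ points $z\in Q$ satisfy $z\le y$. Then $e(B')\le\delta|B'|/64$, so $|B'|\le m/8$ by (1). The same holds for the reversed order. Thus $Q$ contains at least $(m/4)(\delta/64)^2$ triples $z\le y\le x$. There are at most $m\delta$ pairs $z\le x$, so some interval $\{y\in Q:z\le y\le x\}$ with $z,x\in Q$ has at least $2^{-14}\delta$ points.

Starting with $Q=B$, select such an interval and delete all points comparable to $z$ or $x$. This deletes at most $6\delta$ points, including every point comparable to a point of the interval. Repeat while $|Q|\ge m/2$. We obtain at least $m/(12\delta)$ separated intervals, so $\Phi(P)\ge m/(1536\sqrt\delta)$. Since $m^2/\delta\ge|P|^3/e(P)$, the average $e(P)/|P|$ is at least the stated quantity. □

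Let $P_q$ be the random subset of $P$ that contains each point independently with probability $q$. Its expected number of antichains is
$$Z_q(P)=\sum_{A\subset P\text{ antichain}}q^{|A|}.$$
The next proof is a weighted form of the argument of Kleitman and Winston [10]. Balogh, Mycroft and Treglown [3] applied such arguments to random subsets of the Boolean lattice.

**Lemma 2** *Let $0<q\le1$ and $\Gamma>0$. Suppose that every $B\subset P$ with $|B|>\Gamma/\sqrt q$ has a point comparable to at least $(|B|/\Gamma)^2$ points of $B$. Then $\log Z_q(P)\le8\Gamma\sqrt q$.*

PROOF. Put $s_0=2\Gamma/\sqrt q$, $\lambda(s)=q\min(1,(s_0/s)^{4/3})$ and $F(s)=\int_0^s\lambda$. Then $F$ is concave and $F(\infty)=8\Gamma\sqrt q$. We show by induction on $s=|B|$ that $Z_q(B)\le e^{F(s)}$.

Choose $v\in B$ comparable to the largest number $d$ of points of $B$, and write $\lambda=\lambda(s)$. Splitting the antichains according to whether they contain $v$ gives
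$$Z_q(B)\le e^{F(s-1)}+qe^{F(s-d)}\le e^{F(s)}\big(e^{-\lambda}+qe^{-\lambda d}\big).$$
It suffices to check that $q\le\lambda e^{\lambda(d-1)}$. This is clear if $s\le s_0$. Otherwise put $y=(s/s_0)^{2/3}>1$. The hypothesis gives $\lambda d\ge4y$, so $e^{\lambda(d-1)}\ge e^{3y}\ge y^2=q/\lambda$. □

An ordered set of width $w$ has at least $2^w$ antichains. Lemmas 1 and 2 and Jensen's inequality therefore give, with $K=20000$,
$$\log Z_q(P)\le K\Phi(P)\sqrt q,\qquad \mathbf Ew(P_q)\le K\Phi(P)\sqrt q. \tag{2}$$

Next we approximate a random upper set from inside. The letter $H$ denotes Shannon entropy.

**Lemma 3** *Let $U$ be a random upper set of a finite ordered set $S$, with $\mathbf P\{x\in U\}\le p\le1$ for all $x$. Let $S_q$ be independent of $U$, and put $V=\{x\in S:z\le x\text{ for some }z\in S_q\cap U\}$. Then $V\subset U$, and for $0<\epsilon\le1$,*
$$\mathbf E|U\setminus V|\le\frac{pK\Phi(S)}{\sqrt q},\qquad H(V\mid S_q)\le p\Big(\epsilon q|S|+K\Phi(S)\sqrt q\,\log\frac1{\epsilon p}\Big).$$

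PROOF. By Dilworth's theorem [5], $S_q$ can be partitioned into $w(S_q)$ chains. A chain meets $U$ only if its top point belongs to $U$. Given $S_q$, this has probability at most $p$.

Call $x\in U$ *exposed* if no other point $z\in S_q\cap U$ satisfies $z\le x$. Every point of $U\setminus V$ is exposed. Whether $x$ is exposed is independent of whether $x\in S_q$, and each chain contains at most one exposed point. Thus $q\,\mathbf E|U\setminus V|\le p\,\mathbf Ew(S_q)$, and (2) gives the first bound.

Given $S_q$, the set $V$ is determined by the number of points of $U$ in each chain. For a chain of length $l$, this number has entropy at most
$$p\log(el/p)\le p\big(\epsilon l+\log(1/(\epsilon p))\big).$$
Sum over the chains and use (2). □

Now let $f$ be drawn from a finitely supported prior on nondecreasing functions $P\to[-1,1]$. The data $\mathcal D$ consist of a set $P_q$, independent of $f$, and the labels of its points. Let $\mathcal N$ be auxiliary randomness independent of $(f,\mathcal D)$. The following lemma combines posterior resampling with an entropy bound of the kind used by Russo and Zou [13]. We will apply it at successive resolutions, as in [1].

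**Lemma 4** *If $A\subset P$ is a function of $(f,\mathcal N)$ and $0<\lambda\le1$, then*
$$\mathbf E\sum_x\operatorname{Cov}\big(f(x),I_A(x)\mid\mathcal D,\mathcal N\big)\le\lambda\,\mathbf E|A|+\frac{H(A\mid\mathcal N)}{\lambda q}.$$

PROOF. Condition on $\mathcal N$. Put $\xi_x=Y_xI_{\{x\in P_q\}}/q$, so that $\mathbf E\{\xi_x\mid f\}=f(x)$. Draw $A'$ from the posterior law of $A$, independently of $f$ given $\mathcal D$. Since $(\mathcal D,A')$ and $(\mathcal D,A)$ have the same law, the left-hand side equals
$$\mathbf E\sum_{x\in A}f(x)-\mathbf E\sum_{x\in A'}f(x)=\mathbf E\sum_{x\in A'}\big(\xi_x-f(x)\big).$$
For a fixed set $B$, put $\Theta(B)=\lambda q\sum_{x\in B}(\xi_x-f(x))-\lambda^2q|B|$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbf Ee^{\Theta(B)}\le1$. If $\pi$ is the law of $A$, then
$$\mathbf E\big\{\pi(A')e^{\Theta(A')}\big\}\le\sum_B\pi(B)\,\mathbf Ee^{\Theta(B)}\le1.$$
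Jensen's inequality yields $\mathbf E\Theta(A')\le H(A)$, which is the claim. □

**Lemma 5** *Let $\beta>0$, and let $Z$ and $h$ be bounded random variables with $0\le h\le\varphi:=\min(Z_+,\beta)$. Put $a=\mathbf EZ_+$ and $b=\mathbf EZ_-$. Then*
$$\frac{ab\beta}{a+b+\beta}\le\operatorname{Cov}(Z,h)+\mathbf E\{(Z_++\beta)(\varphi-h)\}.$$

PROOF. Put $\gamma=\mathbf Eh$. Since $Z_-h=0$, the right-hand side equals
$$W=\mathbf E\{(Z_++\beta)\varphi\}-(a+\beta)\gamma+b\gamma .$$
Both $Z_++\beta$ and $\varphi$ are nondecreasing in $Z$, so the first term is at least $(a+\beta)\mathbf E\varphi$. Hence $W\ge b\gamma$. Also $(Z_++\beta)\varphi\ge\beta Z_+$, so $W\ge a\beta-(a+\beta)\gamma$. Multiply these two bounds by $a+\beta$ and $b$, respectively, and add. □

The main step is a contraction inequality. Write
$$a(x)=\mathbf Ef_+(x),\qquad b(x)=\mathbf Ef_-(x),$$
and let $a'(x)$, $b'(x)$ be the corresponding conditional expectations given $\mathcal D$.

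**Lemma 6** *For $0<q\le1$,*
$$\mathbf E\sum_{x\in P}\sqrt{a'(x)b'(x)}\le\frac14\sum_{x\in P}\sqrt{a(x)b(x)}+\frac{C\,\Phi(P)}{\sqrt q}.$$

PROOF. Points with $a(x)b(x)=0$ contribute nothing. Divide the others into the sets
$$S_{ik}=\{x:\ 2^{-i-1}<a(x)\le2^{-i},\ \ 2^{-k-1}<b(x)\le2^{-k}\},\qquad i,k\ge0 .$$
The function $a$ is nondecreasing and $b$ is nonincreasing. Two points are therefore incomparable if both functions are strictly larger at one than at the other. Consequently,
$$\sum_{i-k=s}\Phi(S_{ik})\le\Phi(P)\qquad\text{for every integer }s. \tag{3}$$

Fix $S=S_{ik}$, $\alpha=2^{-i}$ and $\beta=2^{-k}$. Reversing the order and the sign of $f$ if necessary, assume $\alpha\le\beta$. Put
$$\Lambda=K\Phi(S)/\sqrt q,\qquad\tau=1+\log(\beta/\alpha),\qquad\theta=1/(1000\tau).$$
We will prove that
$$\mathbf E\sum_{x\in S}\sqrt{a'b'}\le\tfrac18\sqrt{\alpha\beta}\,|S|+C\tau^3\sqrt{\alpha/\beta}\;\Lambda. \tag{4}$$
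This suffices, by (3), because $\sqrt{\alpha\beta}\le2\sqrt{ab}$ on $S$ and $\sum_s(1+|s|)^32^{-|s|/2}<\infty$.

*Approximating a level set.* Fix $t\in(0,\beta)$. Put $p=\min(1,\alpha/t)$ and $\ell=\log(1/(\theta^2p))$. Define the upper sets
$$U_0=\{x\in S:f(x)>t\},\qquad U_j=\{x\in S:f(x)>2^j\beta\}\quad(1\le j\le k).$$
Markov's inequality gives $\mathbf P\{x\in U_j\}\le2^{-j}p$.

Let $\mathcal N$ consist of independent random subsets of $S$ with rates $q(2^j\beta)^2$, $0\le j\le k$. Form $V_j$ from $U_j$ and the $j$th subset as in Lemma 3. Taking $\epsilon=2^{-j}\theta^2$ there gives
$$\mathbf E|U_j\setminus V_j|\le\frac{p\Lambda}{4^j\beta},\qquad H_j:=H(V_j\mid\mathcal N)\le pq\beta\big(\theta^2\beta|S|+(\ell+2j)\Lambda\big). \tag{5}$$

Let $G_t=\bigcup_jV_j\subset U_0$. If $j$ is the largest index with $x\in U_j$, then $f(x)+\beta\le3\cdot2^j\beta$. Hence
$$\mathbf E\sum_{x\in U_0\setminus G_t}(f(x)+\beta)\le\sum_j3\cdot2^j\beta\,\mathbf E|U_j\setminus V_j|\le6p\Lambda. \tag{6}$$

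The set $G_t$ is the disjoint union of the sets $A_j=V_j\setminus(V_0\cup\dots\cup V_{j-1})$. We have $\mathbf E|A_0|\le p|S|$, and $A_j\subset U_{j-1}\setminus V_{j-1}$ for $j\ge1$. Also $H(A_j\mid\mathcal N)\le H_0+\dots+H_j$. Apply Lemma 4 to $A_j$ with $\lambda=2^j\theta\beta$, and sum using (5):
$$\begin{aligned}\mathbf E\sum_{x\in S}\operatorname{Cov}\big(f(x),I_{G_t}(x)\mid\mathcal D,\mathcal N\big)&\le\theta\beta p|S|+4\theta p\Lambda+\sum_j\frac{2^{1-j}H_j}{\theta\beta q}\\&\le5\theta\beta p|S|+\Big(4\theta+\frac{4\ell+8}{\theta}\Big)p\Lambda .\end{aligned} \tag{7}$$
The final bounds in (6) and (7) add up to at most $5\theta\beta p|S|+13\ell p\Lambda/\theta$.

*Integrating over the levels.* Put $h(x)=\int_0^\beta I_{G_t}(x)\,dt$. Then
$$0\le h(x)\le\int_0^\beta I_{\{f(x)>t\}}\,dt=\min(f_+(x),\beta).$$
Apply Lemma 5 to $f(x)$ and $h(x)$, conditionally on $(\mathcal D,\mathcal N)$. With $u=a'/\alpha$ and $v=b'/\beta$, its left-hand side is at least $\alpha\beta\,uv/(1+u+v)$.

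Now integrate (6) and (7) over $t$. Since $\int_0^\beta p\,dt=\alpha\tau$ and $\ell\le C\tau$, we obtain
$$\mathbf E\sum_{x\in S}\frac{uv}{1+u+v}\le\frac{|S|}{200}+\frac{C\tau^3\Lambda}{\beta}.$$
Finally, $\mathbf Eu\le1$, $\mathbf Ev\le1$, and
$$\sqrt{uv}\le\frac{1+u+v}{48}+\frac{12\,uv}{1+u+v}.$$
Thus $\mathbf E\sum_{x\in S}\sqrt{uv}\le|S|/8+C\tau^3\Lambda/\beta$. Multiplying by $\sqrt{\alpha\beta}$ gives (4). □

PROOF OF THEOREM 1. *Upper bound.* Fix a finitely supported prior. Reveal the label of each point at an independent uniform time in $[0,1]$. Let $a_s,b_s$ be the posterior means of $f_+,f_-$ at time $s$. Let $B(s)$ be the expected sum of $\sqrt{a_sb_s}$ over the points still unrevealed at time $s$.

Let $s\le1/8$. Given the history up to time $s$, the unrevealed points are revealed by time $4s$ independently, each with probability $3s/(1-s)\ge s$. Applying Lemma 6 to these points, with the current posterior as the prior, gives
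$$B(4s)\le B(s)/4+C\Phi(P)/\sqrt s .$$
The finite number $M=\sup_{0<s\le1/2}\sqrt s\,B(s)$ therefore satisfies $M\le M/2+2C\Phi(P)$. Hence $B(1/2)\le6C\Phi(P)$.

The posterior expected loss of the best decision at $x$ is $\min(a_s,b_s)\le\sqrt{a_sb_s}$. So for every such prior, some rule has expected loss at most $6C\Phi(P)$ on the points unrevealed at time $1/2$. Randomized rules form a compact convex set of finite dimension, and the risk is linear in the rule. By the minimax theorem, a single rule satisfies this bound for all nondecreasing $f$.

To decide at $x$, run that rule with $x$ unrevealed and each other label revealed with probability $1/2$. This conditions on an event of probability $1/2$, so the expected total loss is at most $12C\Phi(P)$.

*Lower bound.* We use Assouad's method [2]. Take a separated family attaining $\Phi(P)$, and let $C_i$ be the hulls of its members. Put $\gamma_i=1/(2\sqrt{|C_i|})$. For signs $\sigma_i$, let $f_\sigma=\sigma_i\gamma_i$ on $C_i$. Outside the cells, let $f_\sigma(x)=1$ if $x$ lies above a point of some cell, and $f_\sigma(x)=-1$ otherwise.

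This function is nondecreasing. Indeed, a point above a point of $C_i$ belongs to no other cell, and a point between two points of $C_i$ belongs to $C_i$.

The laws of the data for two sign vectors differing only in $\sigma_i$ have Kullback–Leibler divergence at most $4|C_i|\gamma_i^2=1$. By Pinsker's inequality, when $\sigma$ is uniform, every rule errs at each point of $C_i$ with probability at least $(1-2^{-1/2})/2>1/8$. Its expected loss is at least $\sum_i|C_i|\gamma_i/8\ge\Phi(P)/16$. □

## 5 Proof of Theorem 2

*The rule.* We use the leave-one-out conversion of [7]. For each order on $\{1,\ldots,n+1\}$, fix a rule from Theorem 1. To classify a new point, insert it at a uniformly random position among $X_1,\ldots,X_n$ and apply the corresponding rule. The missing label is not needed. By exchangeability, the excess risk is at most $C\,\mathbf E\Phi(X_1,\ldots,X_{n+1})/(n+1)$. Adding a point increases $\Phi$ by at most $1$, and $\Phi\ge1$, which gives the first inequality.

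*The expected root width.* Let $N(A)$ count the sample points in $A$. Take a separated family attaining the root width of the sample, and let $C_i$ be the hulls of its members in $\mathcal X$. The function $\psi$ is nondecreasing and $1$-Lipschitz, and $\psi(3u)\le3\psi(u)$. Hence
$$\Phi(X_1,\ldots,X_n)\le\sum_i\psi(N(C_i))\le3\Psi_n(\mu)+\sum_i\big(N(C_i)-3n\mu(C_i)\big)_+ .$$
A union of some of the $C_i$ is again the hull of a subset of the sample, and every hull is a difference of two upper sets. Introduce an independent sample of size $n$, with counts $N'$. The expectation of the last sum is then at most $\mathbf E\max_A(N(A)-3N'(A))$, where $A$ ranges over the at most $\mathbb S(2n)^2$ differences of upper sets of the double sample.

Exchange the corresponding points of the two samples independently at random. Since $(e^{1/2}+e^{-3/2})/2<1$, each fixed $A$ satisfies $\mathbf E\exp\{(N(A)-3N'(A))/2\}\le1$. The expected maximum is therefore at most $4\,\mathbf E\log\mathbb S(2n)$.

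*The lower bound.* Repeat the lower bound of Theorem 1 for any separated family of cells, with $\gamma_i=\frac12\min\big(1,(n\mu(C_i))^{-1/2}\big)$. The divergences are at most $4n\mu(C_i)\gamma_i^2\le1$. The risk is at least
$$\sum_i\gamma_i\mu(C_i)/8=\sum_i\psi(n\mu(C_i))/(16n).$$

*Case (a).* Let $P$ be a sample of size $M\ge4n$, and put $q=4n/M$. Let $E_M$ be the event that every closed rectangle containing $m\ge1/q$ points of $P$ has measure at least $m/(2M)$. By the Glivenko–Cantelli theorem for rectangles, $\mathbf P(E_M)\to1$ as $M\to\infty$. We verify the hypothesis of Lemma 2 on $E_M$.

Let $B\subset P$ with $|B|\ge1/q$. Let $d$ be the largest number of points of $B$ comparable to one point of $B$, and put $m=\max(d,\lceil1/q\rceil)\le|B|$. List $B$ in lexicographic order. If two points are comparable, every point listed between them is comparable to one of the two. Thus points more than $2m$ places apart are incomparable, and the earlier one lies strictly to the left of and above the later one.

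Cut the list into runs of $m$ points, and keep every third complete run, starting with the first. This leaves at least $|B|/(6m)$ runs. Their bounding rectangles are separated, and each has $n\mu\ge mq/8$. Therefore
$$\Psi_n(\mu)\ge\frac{|B|}{6m}\cdot\frac{\sqrt{mq}}8 .$$
With $\Gamma=96\Psi_n(\mu)/\sqrt q$, this reads $m\ge4(|B|/\Gamma)^2$.

Since $\Psi_n(\mu)\ge1$, the argument applies whenever $|B|>\Gamma/\sqrt q$. It then gives $m>4/q$, so that $m=d$. Lemma 2 now yields $\log Z_q(P)\le768\,\Psi_n(\mu)$ on $E_M$.

The size of $P_q$ is binomial with mean $4n$, so it is at least $2n$ with probability at least $1/2$. In that case its first $2n$ points form an independent sample from $\mu$. An ordered set has no more upper sets than antichains. By Jensen's inequality, conditionally on $P$,
$$\tfrac12\,\mathbf E\log\mathbb S(2n)\le768\,\Psi_n(\mu)+2n\,\mathbf P(E_M^c).$$
Let $M\to\infty$.

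*Case (b).* Form $P$ by taking $\lceil2n\mu\{x\}\rceil\le3n\mu\{x\}$ tied copies of each atom $x$. Then $\Phi(P)\le\sqrt3\,\Psi_n(\mu)$. A given antichain $A$ of atoms appears in a sample of size $2n$ with probability at most $\prod_{x\in A}2n\mu\{x\}$. Hence $\mathbf E\,\mathbb S(2n)\le Z_1(P)$, and (2) completes the proof. □

## 6 Proof of Theorem 3

Let $s_1,r_1,s_2,r_2,\ldots$ be independent fair bits, and let $\nu$ be the law of
$$\sum_{j\ge1}5^{-j}\big(2s_j+r_j,\ 2s_j+1-r_j\big).$$
Two points of its support are comparable if their first differing bit is some $s_j$, and incomparable if it is some $r_j$. Let $\mu$ be the average of $\nu$ and the uniform law on the segment $J=\{(t,t):-2\le t\le-1\}$. This segment lies below the support of $\nu$.

Fixing the first $l$ pairs of bits defines a *block* $Q$ of level $l$. The next $s$-bit divides $Q$ into a lower half $Q^0$ and an upper half $Q^1$. Each half consists of two mutually incomparable blocks of level $l+1$.

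**Lemma 7** $\Psi_n(\mu)\le\sqrt n$.

PROOF. Consider a separated family of nonempty measurable subsets $C_i$ of the support of $\mu$. We show that $\sum_i\sqrt{\mu(C_i)}\le1$. If there is more than one set, none meets $J$, so it suffices to prove this for $\nu$.

We claim that for every $k$ there is a set $E$ with $\nu(E)\le2^{-k}$ and $\sum_i\sqrt{\nu(C_i\setminus E)}\le1$. This is trivial for $k=0$, and for a family of at most one set. Otherwise all the sets lie in the same half of the support, because each point of one half is comparable to each point of the other. Apply the claim for $k-1$ within the two blocks of that half, each a copy of $\nu$ with mass $1/4$. The exceptional sets have total measure at most $2^{-k}$. By subadditivity of the square root, the sum is at most $\frac12+\frac12$. This proves the claim. Let $k\to\infty$. □

Put $k=\lfloor\log_4n\rfloor$. We define a family $\mathcal U(Q)$ of upper sets of each block. At level $k$, let $\mathcal U(Q)=\{\emptyset\}$. At earlier levels, a member of $\mathcal U(Q)$ is either

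- the union of $Q^1$ with one member from each of the two blocks of $Q^0$, or
- the union of one member from each of the two blocks of $Q^1$.

Let $\mathcal U$ be the family at level $0$. Then $\log|\mathcal U|\le2^k\le\sqrt n$. We extend its members to closed upper sets of the plane without changing them on the support of $\mu$.

Write $T(A)=\sum_{i=1}^nY_iI_A(X_i)$. Minimizing the empirical error is the same as maximizing $T$.

**Lemma 8** *Suppose $f\equiv\delta\in[0,1]$. Then $\max_{U\in\mathcal U}T(U)\ge c_0\sqrt n\log n$ with probability tending to one, uniformly in $\delta$, where $c_0>0$ is universal.*

PROOF. First let the sample size be Poisson with mean $n$. For a block $Q$ of level $l$, let $m_l=\mathbf E\max_{U\in\mathcal U(Q)}T(U)$. For $l<k$, this maximum equals $\max(T(Q^1)+M_0,\,M_1)$, where $M_i$ is the sum of the maxima in the two blocks of $Q^i$. Since $\mathbf ET(Q^1)\ge0$,
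$$m_l\ge2m_{l+1}+\tfrac12\,\mathbf E\big|M_0-(M_1-T(Q^1))\big| .$$

Consider the seminorm $\|Z\|=\inf_z\mathbf E|Z-z|$. The variable $M_0$ has the law of $M_1$ and is independent of $M_1-T(Q^1)$. The last expectation is therefore at least
$$\max\big(\|M_1\|,\|M_1-T(Q^1)\|\big)\ge\tfrac12\|T(Q^1)\|.$$
Now $T(Q^1)$ is a difference of independent Poisson variables, one of which has mean at least $n4^{-l}/8\ge1/2$. Hence $\|T(Q^1)\|\ge c\,2^{-l}\sqrt n$. Iterating from $m_k=0$ gives $m_0\ge ck\sqrt n$.

Adding an observation changes the maximum by at most $1$. Passing to a fixed sample size thus changes its mean by at most $\sqrt n$, and the Efron–Stein inequality bounds its variance by $2n$. Chebyshev's inequality finishes the proof. □

PROOF OF THEOREM 3. Lemma 7 and Theorem 2 give $R_n(\mu)\le C/\sqrt n$.

*The lower bound.* Put $\delta=c_0\log n/(8\sqrt n)$, and suppose that a skeleton estimate has worst-case risk at most $\delta/8$. For $U\in\mathcal U$, let $A_U\in\mathcal G$ minimize $\mu(A_U\triangle U)$. If $\mathcal G$ consists of all upper sets, take $A_U=U$. The risk bound for $f=2I_U-1$ shows that
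$$\mathbf E\mu(A_U\triangle U)\le\delta/8\qquad\text{for each }U\in\mathcal U. \tag{8}$$
The law of $\mathcal G$ does not depend on $f$, so (8) remains true when $f\equiv\delta$, which we now assume.

Let $U^*$ maximize $T$ over $\mathcal U$. It is independent of $\mathcal G$, so (8) holds for $U^*$ as well. For every fixed set $A$ we have $\mathbf Ee^{N(A)}\le e^{2n\mu(A)}$. Conditioning on $\mathcal G$, we get
$$\mathbf E\max_{U\in\mathcal U}\big(N(A_U\triangle U)-2n\mu(A_U\triangle U)\big)\le\log|\mathcal U|\le\sqrt n .$$
Hence $\mathbf EN(A_{U^*}\triangle U^*)\le n\delta/4+\sqrt n$. By Markov's inequality and Lemma 8, with probability at least $7/8-o(1)$ the selected set $\hat A$ satisfies
$$T(\hat A)\ge T(A_{U^*})\ge6n\delta-8\sqrt n .$$

List the sample with the points outside $J$ first, followed by those of $J$ in decreasing order. Every upper set meeting $J$ picks out an initial segment of this list. By Kolmogorov's inequality, with probability at least $8/9$, all such sets have $T\le n\delta+3\sqrt n$.

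For large $n$, then, $\hat A$ misses $J$ with probability at least $1/2$. On that event its excess risk is at least $\delta/2$. Its expected excess risk is at least $\delta/4$, a contradiction.

*The upper bound for empirical risk minimization.* Fix the sample $P$, and write $\Phi=\Phi(P)\ge\sqrt n$. For $r\ge4K\Phi$, put $q=(4K\Phi/r)^2$. Consider a family of upper sets of $P$ whose pairwise Hamming distances exceed $r$. By Lemma 3 with $p=1$, each member $U$ satisfies $|U\setminus V|\le r/2$ with probability at least $1/2$. Members with this property have distinct sets $V$, and each $V$ is determined by an antichain of $P_q$. By (2), the family has at most $2Z_q(P)\le2\exp(4K^2\Phi^2/r)$ members.

For $4K\Phi\le r\le n$, the logarithm of the covering number at Hamming radius $r$ is thus at most $C\Phi^2/r$. Apply chaining to the Rademacher sums indexed by the upper sets of $P$. Each of the $O(\log n)$ dyadic radii contributes at most $C\sqrt{r\cdot\Phi^2/r}=C\Phi$, and the remainder below the smallest radius is at most $4K\Phi$. By symmetrization, empirical risk minimization has excess risk at most $C\,\mathbf E\Phi\,(\log n)/n$. For planar $\mu$, Theorem 2 bounds this by $CR_n(\mu)\log n$. □
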